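# Source identification for wave equations with unknown initial state: persistent excitation and minimal time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wave equation is driven by $N$ sources $\lambda_j(t)q_j(x)$. The time profiles $\lambda_j$ are known, and we want to recover the $q_j$ and the initial state from one boundary record. We introduce an excitation condition which involves only the profiles and a window length. For every exactly observable conservative second-order system, with observability time $T_0$, it implies stable identification if the window is longer than $T_0$. For the Dirichlet wave equation in a smooth domain, it is necessary for every window shorter than $L$, where $L\le T_0$ is the supremum of the lengths of unobserved billiard paths. When $L=T_0$, this characterizes the suitable profiles up to the borderline window.

We then show that the infimum of the times allowing stable identification is $(1+N/2)T_0$. This holds for all the above conservative systems if no derivative is lost and the profiles are sums of impulses and integrable functions. For the wave equation with $L=T_0$, it holds for all finite measures and any finite loss of derivatives. Finally, for periodic profiles satisfying the sufficient condition, we give a convergent observer which runs forward in time.

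## I. INTRODUCTION

Chapouly and Mirrahimi [1] used back-and-forth observers [2], [3] to recover a source $q(x)\cos(\omega t)$ acting on a string initially at rest. They noticed that observability is lost when the initial state is unknown, and this is why their estimator keeps returning to $t=0$. Three questions arise. Which time profiles make knowledge of the initial state unnecessary? How long must one then observe? Can the estimation be done online?

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a smooth bounded domain, let $\Gamma\subset\partial\Omega$ be open, and let $N\geq1$. We study

$$
\begin{cases}
u_{tt}-\Delta u=\sum_{j=1}^N\lambda_j(t)q_j(x)&\text{in }(0,T)\times\Omega,\\
u=0&\text{on }(0,T)\times\partial\Omega,\\
(u,u_t)(0)=U=(u_0,u_1),\\
y=\partial_\nu u|_\Gamma .
\end{cases}\tag{1}
$$

The unknowns are $U\in H^1_0(\Omega)\times L^2(\Omega)$ and $q_j\in L^2(\Omega)$. The *profiles* $\lambda_j$ are known finite measures on $[0,T]$, so impulses are allowed.

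Most of our arguments apply to the general conservative system

$$\ddot u+Au=\sum_{j=1}^N\lambda_jq_j,\qquad (u,\dot u)(0)=U,\qquad y=Cu.\tag{2}$$

Here $H,Y$ are separable complex Hilbert spaces, $A$ is self-adjoint on $H$ with a positive lower bound, and $C\in\mathcal L(D(A),Y)$. Put

$$B=A^{1/2},\qquad |q|_s=\|B^sq\|_H,\qquad |U|_s^2=|u_0|_{s+1}^2+|u_1|_s^2 .$$

A solution without sources is called *free*, and $|U|_0^2$ is its energy. The letter $K$ denotes constants that may change from line to line. We make two standing assumptions on free solutions.

- *Admissibility:* $\|y\|_{L^2(0,\ell)}\le K_\ell|U|_0$ for every $\ell>0$.
- *Observability:* $|U|_0\le K\|y\|_{L^2(0,\ell)}$ for some $\ell>0$. The infimum of these $\ell$ is denoted by $T_0$.

For (1), the first always holds [4], and the second holds under the geometric control condition [5].

Let $s\ge0$. We call the system *stable of order $s$* if

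$$|U|_{-s}+\sum_j|q_j|_{-s}\le K\|y\|_{L^2(0,T)}\tag{3}$$

for all $U$ of finite energy and all $q_j\in H$. For $a>0$, we say that the profiles satisfy the *excitation condition* $\mathrm{PE}_s(a,T)$ if $T>2a$ and

$$\sum_j\|Q_j\|^2_{H^{-s}(\mathbb R)}\le K\int_a^{T-a}\Big|\sum_j\lambda_j*Q_j\Big|^2dt\quad\text{for all even }Q_j\in C_c^\infty(-a,a).\tag{4}$$

This is an inequality in one variable, in which neither the domain nor the sensor appears.

A *billiard path* is a unit-speed broken line which stays in $\Omega$ except for finitely many transversal specular reflections. Let $L$ be the supremum of the lengths of those which avoid $\overline\Gamma$. Gaussian beams show that $L\le T_0$ [6]. We prove the following three statements.

**Claim 1.** *If $\mathrm{PE}_s(a,T)$ holds for some $a>T_0/2$, then (2) is stable of order $s$. If (1) is stable of order $s$, then $\mathrm{PE}_s(a,T)$ holds for every $a<L/2$.*

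**Claim 2.** *If $T>(1+N/2)T_0$, suitable impulses make (2) stable of order $0$. If $T<(1+N/2)T_0$, no profiles without singular continuous part do so. If $T<(1+N/2)L$, no profiles at all make (1) stable of any order.*

**Claim 3.** *If the profiles are $T$-periodic and satisfy $\mathrm{PE}_s(a,T)$ with $a>T_0/2$, a forward observer converges to the sources and the current state of (2). The convergence is exponential if $s=0$.*

**Remark 1.** For the string of [1], $L=T_0=2$, so the threshold for one source is $3$. If $\Gamma=\partial\Omega$ has positive principal curvatures, then $L=T_0=\operatorname{diam}\Omega$ by [5].

More generally, suppose that $\partial\Omega$ has no contact of infinite order with its tangent lines. Let $\Gamma_\alpha=\{\beta>\alpha\}$, $\alpha>0$, where $\beta\in C(\partial\Omega)$ and the principal curvatures are positive on $\{\beta>0\}$. Generalized rays are then limits of billiard paths [7, §24.3]. So, for $\alpha<\alpha'$, a ray longer than $L(\Gamma_{\alpha'})$ meets $\Gamma_\alpha$ at a nondiffractive point, and [5] gives

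$$L(\Gamma_\alpha)\le T_0(\Gamma_\alpha)\le L(\Gamma_{\alpha'}).$$

By monotonicity, $L=T_0$ for all but countably many $\alpha$. We do not decide the borderline cases $2a=T_0$ and $T=(1+N/2)T_0$.

When the initial state is known, stability for one source follows from observability and a Volterra equation [8], [9]. The works [10]–[12] also use known initial data to identify the source. For profiles of bounded variation, $u_t$ solves (2) with profiles $\dot\lambda_j$. Order $0$ for these derivatives is thus the customary estimate of $q$ by $\dot y$.

In finite dimension, the richness required of an input is classical [13], [14]. For distributed parameters, the excitation conditions of [15] bear on the trajectory of the plant. Condition (4) bears on the input alone, and $T_0$ plays the part of the order of the system. To our knowledge, neither such a criterion nor the lower bounds of Claim 2 were known.

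We borrow several ideas. The state is removed by a parity relation, as in fault detection [16]. One-dimensional objects are carried into the system by transmutation (see [17]). The two counting arguments are modelled on those of Landau [18] and Følner, and the observer is a gradient law [19]. The main difficulty is to show that removing the state loses no information on the sources.

Section II reduces the problem to (4) and proves Claim 1. Sections III and IV prove Claims 2 and 3. Section V turns (4) into a rank test for sampled signals.

## II. AN EQUIVALENT ESTIMATION PROBLEM

Write $f^\pm=1_{\{\pm t>0\}}f$, let $\mathcal F$ be the Fourier transform, and extend the profiles by zero. Put $S(t)=B^{-1}\sin(tB)$ and $h_q=CS(\cdot)q$. For $q\in H$, the function $h_q$ is odd and belongs to $L^2_{loc}(\mathbb R;Y)$. If $y_U$ is the output of the free solution with data $U$, Duhamel's formula gives

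$$y=y_U+\sum_j\lambda_j*h_{q_j}^+.\tag{5}$$

For a free solution $w$ and an even, compactly supported finite measure $\mu$, the spectral theorem gives

$$\mu*w=\mathcal F\mu(B)\,w.\tag{6}$$

Given $s\ge0$ and $\tau>0$, we shall use an even finite measure $\kappa$ such that

$$\operatorname{supp}\kappa\subset[-\tau,\tau],\qquad \mathcal F\kappa(\omega)\asymp(1+\omega^2)^{-s/2}.\tag{7}$$

To obtain it, multiply the Bessel kernel of order $s$ (the Dirac mass if $s=0$) by $\psi*\psi$, where $\psi\in C_c^\infty(-\tau/2,\tau/2)$ is real, even and nonzero. This convolves $(1+\omega^2)^{-s/2}$ with a nonnegative Schwartz function, which gives (7).

### A. Removing the initial state

Fix $a>T_0/2$ and $\tau\in(0,a/3)$ with $a-2\tau>T_0/2$. Let $Z=L^2(0,a;Y)$, and put

$$\mathcal O\xi=C\cos(\cdot B)\xi\in Z,\qquad\xi\in D(B).$$

Observability, applied to an even solution, gives

$$|\xi|_1\le K\|\mathcal O\xi\|_{L^2(0,a-\tau)}.\tag{8}$$

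In particular $\mathcal O$ has closed range. Let $P$ be the orthogonal projection onto the orthogonal complement of this range. We define

$$z(t)=P\big[y(t+\cdot)+y(t-\cdot)\big],\qquad Q_q(r)=P\big[h_q^+(\cdot-|r|)\big].\tag{9}$$

The new output $z(t)$ uses only the record on $(t-a,t+a)$. The function $Q_q:\mathbb R\to Z$ is continuous and even, vanishes for $|r|\ge a$, and is bounded by $K|q|_0$.

**Proposition 1.** *For $a\le t\le T-a$, we have $z(t)=\sum_j(\lambda_j*Q_{q_j})(t)$.*

*Proof.* A free solution satisfies $w(t+\sigma)+w(t-\sigma)=2\cos(\sigma B)w(t)$. Hence free outputs contribute nothing to $z$. Since $h=h_q$ is odd, we have for $\sigma>0$ and $r\in\mathbb R$

$$h^+(r+\sigma)+h^+(r-\sigma)=h^+(\sigma-|r|)+1_{\{r>0\}}\big(h(r+\sigma)+h(r-\sigma)\big).$$

The last term comes from a free output, so $P$ annihilates it. Put $r=t-t'$, integrate against $d\lambda_j(t')$ and use (5). ∎

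The next estimate shows that $P$ cannot make all the translates of a causal signal small.

**Proposition 2.** *If $g\in L^2_{loc}(\mathbb R;Y)$ vanishes on $(-\infty,0)$, then*

$$\|g\|^2_{L^2(0,a-\tau)}\le K\int_0^a\big\|P[g(\cdot-r)]\big\|_Z^2\,dr.$$

*Proof.* Identify $Z$ with the even functions on $(-a,a)$. For $r\ge0$, the element $g(\cdot-r)$ becomes

$$G_r(\sigma)=g(\sigma-r)+g(-\sigma-r).$$

Write $G_r=\mathcal O\xi_r+E_r$ with $E_r=PG_r$. Both $\xi_r$ and $E_r$ vanish for $r\ge a$. Direct substitution gives d'Alembert's identity

$$G_r(\sigma)+G_{r+2\tau}(\sigma)=G_{r+\tau}(\sigma+\tau)+G_{r+\tau}(\sigma-\tau).$$

Insert the decomposition for $|\sigma|<a-\tau$ and use (8). We get

$$|\xi_r-2\cos(\tau B)\xi_{r+\tau}+\xi_{r+2\tau}|_1\le K\big(\|E_r\|+\|E_{r+\tau}\|+\|E_{r+2\tau}\|\big).$$

A descending induction with at most $a/\tau+1$ steps yields $|\xi_r|_1\le K\sum_{m\ge0}\|E_{r+m\tau}\|$. By admissibility, for $0<r<\tau$,

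$$\|g\|_{L^2(0,a-\tau)}\le\|G_r\|_Z\le K\sum_{0\le m\le a/\tau}\|E_{r+m\tau}\|.$$

Square this inequality and integrate over $r\in(0,\tau)$. ∎

**Theorem 1.** *If $\mathrm{PE}_s(a,T)$ holds with $a>T_0/2$, then (2) is stable of order $s$. Moreover,*

$$\sum_j|q_j|_{-s}\le K\Big\|\sum_j\lambda_j*Q_{q_j}\Big\|_{L^2(a,T-a;Z)}.\tag{10}$$

*Proof.* Let $q\in H$ and $g=(\kappa*h_q^+)(\cdot-\tau)$. This function vanishes on $(-\infty,0)$, and

$$P[g(\cdot-r)]=(\kappa*Q_q)(r+\tau),\qquad r\ge0.$$

Proposition 2 and (7) give

$$\|\kappa*h_q^+\|_{L^2(-\infty,a-2\tau)}\le K\|Q_q\|_{H^{-s}(\mathbb R;Z)}.$$

Now $(\kappa*h_q)(t)=(\kappa*h_q^+)(t)-(\kappa*h_q^+)(-t)$. By (6), this is the free output with data $(0,\mathcal F\kappa(B)q)$. Observability on $|t|<a-2\tau$ therefore bounds $|q|_{-s}$. For $t>\tau$ we have $\kappa*h_q^+=\kappa*h_q$, and admissibility applies. Since $\tau<a-2\tau$, we obtain

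$$|q|_{-s}+\|\kappa*h_q^+\|_{L^2(-\infty,T)}\le K\|Q_q\|_{H^{-s}(\mathbb R;Z)}.\tag{11}$$

Inequality (4) extends by density to even functions in $L^2(-a,a)$. It then extends to $Z$-valued functions by expansion in an orthonormal basis. With Proposition 1, it gives

$$\sum_j\|Q_{q_j}\|_{H^{-s}}\le K\|z\|_{L^2(a,T-a;Z)}\le K\|y\|_{L^2(0,T)}.\tag{12}$$

Together with (11), this proves (10) and the bound on the sources.

Finally, (5) gives

$$\kappa*y_U=\kappa*y-\sum_j\lambda_j*\kappa*h_{q_j}^+\quad\text{on }(\tau,T-\tau).$$

By (11) and (12), the right side has norm at most $K\|y\|_{L^2(0,T)}$. The left side is the free output with data $\mathcal F\kappa(B)U$, and $T-2\tau>T_0$. Observability bounds $|U|_{-s}$. ∎

### B. From one variable back to the system

We now turn test functions for (4) into unknowns for (2). Let $0<a<b$, let the $Q_j$ be even with compact support in $(-a,a)$, and consider a splitting

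$$e:=\sum_j\lambda_j*Q_j=e_0+e_1+e_2$$

into compactly supported terms, with

$$\operatorname{supp}e_0\subset(-\infty,b),\qquad \operatorname{supp}e_2\subset(T-b,\infty).$$

Given $\phi$, put $h=CS(\cdot)\phi$. Take $q_j=\mathcal FQ_j(B)\phi$, and let $U$ be the initial state of the free solution $-e_0*S(\cdot)\phi$. Then $h_{q_j}=Q_j*h$ and $y_U=-e_0*h$. Formula (5) becomes

$$y=e_1*h^++\Big[e_2*h^+-e_0*h^-+\sum_j\lambda_j*\big((Q_j*h^-)^+-(Q_j*h^+)^-\big)\Big].\tag{13}$$

On $(0,T)$, *the bracket involves only the restriction of $h$ to $(-b,b)$*.

We use (13) in two settings. In Section III, $\phi\in H$ and the $Q_j,e_i$ are measures. Here the $Q_j,e_i$ are smooth and $\phi$ is the following distribution. In both cases $U$ has finite energy and $q_j\in H$.

**Proposition 3.** *Consider (1), and let $0<b<L/2$. There is a distribution $\phi$ with compact support in $\Omega$ such that:*

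*(a) $h=CS(\cdot)\phi$ is smooth near $[-b,b]$ and vanishes near $0$;*

*(b) for $f\in C_c^\infty(-b,b)$, the energy of $f*S(\cdot)\phi$ is $\|f\|_{L^2}^2+O(\|f\|_{H^{-1}}^2)$;*

*(c) $\|f*h^+\|_{L^2(0,T)}\le K\|f\|_{L^2}$ for $f\in C_c^\infty(-b,T)$.*

*Proof.* Choose $b'>b$ and a billiard path $X:[-b',b']\to\overline\Omega$ which avoids $\overline\Gamma$, with $x_0=X(0)\in\Omega$. Let $\theta_0=\dot X(0)$. For $k>0$ and $|\theta|=1$, set

$$\mathcal F\phi_0(k\theta)=e^{-ikx_0\cdot\theta}\,\chi(k)\,p(k)\,e^{-\sqrt k\,|\theta-\theta_0|^2}.$$

Here $\chi$ is smooth and real, equal to $0$ for $k\le1$ and to $1$ for $k\ge2$. The factor $p>0$ is chosen so that

$$(2\pi)^{-n}k^{n-1}\int_{|\theta|=1}|\mathcal F\phi_0(k\theta)|^2d\theta=\chi(k)^2/\pi.\tag{14}$$

The amplitude is a symbol which gains $k^{-3/4}$ with each derivative. It decreases rapidly outside every conic neighbourhood of $\theta_0$. Hence $\phi_0$ agrees with a Schwartz function outside any neighbourhood of $x_0$, and

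$$WF(\phi_0)\subset\{x_0\}\times\mathbb R_+\theta_0.$$

Let $\phi$ be the product of $\phi_0$ and a cutoff in $C_c^\infty(\Omega)$ equal to $1$ near $x_0$. Then $\phi-\phi_0$ is a Schwartz function.

We use the Melrose–Sjöstrand theorem [7, Theorem 24.5.3]: the wave front set up to the boundary of a free Dirichlet solution is a union of generalized bicharacteristics. These are unique as long as they meet the boundary transversally. For $|t|<b'$, the singularities of $S(t)\phi$ and of $w=\cos(tB)\phi$ therefore lie over $X(t)$ and $X(-t)$. Together with finite speed of propagation, this proves (a).

Let $\rho(t)=\langle\cos(tB)\phi,\phi\rangle$, a distribution in $t$. By the spectral theorem, the energy in (b) equals

$$\iint f(r)\overline{f(r')}\,\rho(r-r')\,dr\,dr'.$$

It suffices to show that $\rho-\delta_0$ is smooth on $(-2b',2b')$.

For small $|t|$, $w$ coincides with the solution in $\mathbb R^n$. By (14), modulo smooth functions,

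$$\rho(t)=(2\pi)^{-n}\int\cos(t|\xi|)\,|\mathcal F\phi(\xi)|^2d\xi\equiv\frac1\pi\int_0^\infty\cos(tk)\,dk=\delta_0(t).$$

Suppose that $\rho$ is singular at $t_1$, with $0<|t_1|<2b'$. By [7, Theorem 8.2.13], $WF(w)$ contains a point over $(t_1,x_0)$ whose spatial covector lies in $\mathbb R_+\theta_0$. Follow a bicharacteristic in $WF(w)$ from this point to $t=0$. After reversing time if necessary, we get a generalized ray which passes twice through $x_0$ with velocity $\theta_0$, at times differing by $|t_1|$. It coincides with $X$ for a time $b'$ before and after each passage. Thus $X$ extends to a periodic billiard path avoiding $\overline\Gamma$. This contradicts $L\le T_0<\infty$, and (b) follows.

For (c), a partition of unity reduces us to $f$ supported in an interval $(t_0,t_0+b)$. For $t\le t_0+b$, the convolution involves only $h|_{[0,b]}$, which is bounded. For $t>t_0+b$, it equals $f*h$. This is the output of a free solution of energy at most $K\|f\|_{L^2}^2$, by (b) and a translation in time. Admissibility concludes the proof. ∎

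**Theorem 2.** *If (1) is stable of order $s$, then $\mathrm{PE}_s(a,T)$ holds for every $a\in(0,L/2)$.*

*Proof.* Choose $b\in(a,L/2)$ and $\phi$ as in Proposition 3. Let $Q=(Q_j)$ be as in (4). Split $e$ by a fixed smooth partition of unity subordinate to $(-\infty,b)$, $(a,T-a)$ and $(T-b,\infty)$. The middle interval may be empty.

By (a), $h^+$ is smooth on $(-\infty,b]$ and $h^-$ is smooth on $[-b,\infty)$. The bracket in (13) is therefore bounded by any negative Sobolev norm of $Q$. With (c), this gives

$$\|y\|_{L^2(0,T)}\le K\|e\|_{L^2(a,T-a)}+K\|Q\|_{H^{-s-1}}.$$

Take $\tau<b-a$ in (7) and apply (b) to $f=\kappa*Q_j$. By (6), the energy in question is $\|\mathcal F\kappa(B)q_j\|^2$. Hence

$$\|Q_j\|_{H^{-s}}\le K|q_j|_{-s}+K\|Q_j\|_{H^{-s-1}}.$$

Stability now yields, for every $a<L/2$,

$$\|Q\|_{H^{-s}}\le K\|e\|_{L^2(a,T-a)}+K\|Q\|_{H^{-s-1}}.\tag{15}$$

Suppose that (4) fails. Take a sequence with $\|Q\|_{H^{-s}}=1$ and $\|e\|_{L^2(a,T-a)}\to0$. By (15) and Rellich's theorem, it has a nonzero weak limit point $Q^*$. This is even, supported in $[-a,a]$, and satisfies $\sum_j\lambda_j*Q_j^*=0$ on $(a,T-a)$.

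Let $a<a'<L/2$. The functions $\psi*Q^*$, with $\psi\in C_c^\infty(a-a',a'-a)$ even, form an infinite-dimensional space. On this space, (15) with $a'$ in place of $a$ reads $\|\cdot\|_{H^{-s}}\le K\|\cdot\|_{H^{-s-1}}$. This contradicts Rellich's theorem. So (4) holds, which also forces $T>2a$. ∎

Theorems 1 and 2 prove Claim 1. Profiles in $C^\infty([0,T])$ never satisfy (4), since its right side is then bounded by $K\|Q\|^2_{H^{-s-1}}$. Thus adding finitely many harmonics to the forcing of [1] never gives stability of any order.

## III. MINIMAL OBSERVATION TIME

We first find when (4) can hold.

**Proposition 4.** *$\mathrm{PE}_s(a,T)$ implies $T\ge(N+2)a$. The profiles $\lambda_j=\delta_{(j+1)a}$ satisfy $\mathrm{PE}_0(a,(N+2)a)$.*

*Proof.* For these impulses, with $Q_0=0$,

$$e(t)=Q_j(t-(j+1)a)+Q_{j-1}(t-ja)\quad\text{on }(ja,(j+1)a),\quad1\le j\le N.$$

Since the $Q_j$ are even, their $L^2$ norms are bounded one after another. This proves the second assertion.

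Now take any profiles and suppose that $0<T-2a<Na$. Choose $a'<a$, $\ell>T-2a$ and $\varepsilon>0$ with $(1+\varepsilon)\ell<Na'$. Let $\chi\in C_c^\infty(-a,a)$ be even and equal to $1$ on $[-a',a']$. Let $\zeta$ be smooth, equal to $1$ on $[a,T-a]$, and supported in an open interval of length $\ell$. For large $k$, consider

$$Q_j(r)=\chi(r)\sum_{0\le m\le a'k/\pi}\alpha_{jm}\cos(\pi mr/a').$$

We require $\mathcal F(\zeta e)(\omega)=0$ for all $\omega\in(2\pi/\ell)\mathbb Z$ with $|\omega|\le(1+\varepsilon)k$. These are at most $(1+\varepsilon)\ell k/\pi+1$ linear conditions on at least $Na'k/\pi$ unknowns. So there is a solution with $\sum|\alpha_{jm}|^2=1$.

For every $p$,

$$|\mathcal FQ_j(\omega)|\le K_p\,k\,\big(1+(|\omega|-k)_+\big)^{-p}.$$

The same bound holds for $\mathcal Fe$, because the $\mathcal F\lambda_j$ are bounded, and then for $\mathcal F(\zeta e)$. Parseval's identity for Fourier series gives $\|\zeta e\|_{L^2}=O(k^{-p})$ for every $p$.

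On the other hand, $\|Q\|_{L^2}^2\ge a'$ and $\|Q\|_{H^s}\le Kk^{s+1}$. By duality, $\|Q\|_{H^{-s}}\ge K^{-1}k^{-s-1}$. Hence (4) fails. ∎

Together with Theorem 2, this gives the lower bound for (1). A general system has no rays, so we replace Proposition 3 by an algebraic argument.

**Proposition 5.** *Let $0<2a<\min(T_0,T)$. Suppose that there are even, finitely supported measures $Q_j$ on $(-a,a)$, not all zero, such that $\sum_j\lambda_j*Q_j=0$ on $(a,T-a)$. Then (2) is not stable of order $0$.*

*Proof.* We begin with the following fact. Let $w_k$ be free solutions whose outputs $y_k$ tend to $0$ in $L^2(-b,b)$. Let $\mu\neq0$ be a finitely supported measure on $(-b,b)$. Then

$$\mu*w_k\to0\text{ in energy}\quad\Longrightarrow\quad w_k\to0\text{ in energy}.\tag{16}$$

This is clear if $\mu$ has one atom. Otherwise, write $\mu=\sum_i m_i\delta_{r_i}$ with $r_0<r_1<\cdots$ and $m_i\ne0$, so that

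$$m_0y_k(t)=(\mu*y_k)(t+r_0)-\sum_{i\ge1}m_i\,y_k(t+r_0-r_i).$$

By admissibility, $\mu*y_k\to0$ in $L^2_{loc}$. If $y_k\to0$ in $L^2(-b,t_1)$ with $t_1\ge b$, the identity extends the convergence to $(-b,t_1+r_1-r_0)$. After finitely many steps, the interval is longer than $T_0$. Observability proves (16).

Choose $a<b<b'<T_0/2$. By the definition of $T_0$, there are free solutions of energy $1$ whose outputs tend to $0$ in $L^2(-b',b')$. The outputs of their even and odd parts also tend to $0$ there. Along a subsequence, one of the two parts has energy at least $1/2$.

If it is the even part, convolve it with $\delta_{b'-b}-\delta_{b-b'}$. The result is odd, and its output tends to $0$ in $L^2(-b,b)$. Its energy does not tend to $0$, by (16) with $b'$ in place of $b$. In either case, extraction and normalization give $\phi_k\in H$ with

$$\|\phi_k\|=1,\qquad \|h_{\phi_k}\|_{L^2(-b,b)}\to0.$$

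Apply (13) to $\phi_k$, with $e_1=0$, $e_0=e|_{(-\infty,a]}$ and $e_2=e|_{[T-a,\infty)}$. The resulting outputs tend to $0$ in $L^2(0,T)$. Stability of order $0$ would give $\mathcal FQ_j(B)\phi_k\to0$, that is, $Q_j*S(\cdot)\phi_k\to0$ in energy. For an index with $Q_j\ne0$, (16) then contradicts $\|\phi_k\|=1$. ∎

We can now prove Claim 2.

**Theorem 3.**

*(i) If $T>(1+N/2)T_0$, some impulsive profiles make (2) stable of order $0$.*

*(ii) If (2) is stable of order $0$ and each profile is the sum of an atomic measure and an integrable function, then $T\ge(1+N/2)T_0$.*

*(iii) If (1) is stable of some order $s\ge0$, then $T\ge(1+N/2)L$.*

*Proof.* For (i), take $a=T/(N+2)$ in Proposition 4 and Theorem 1. For (iii), combine Theorem 2 and Proposition 4, and let $a\uparrow L/2$.

For (ii), stability implies $T\ge T_0$. Suppose that $T<(1+N/2)T_0$, and choose $a_0<a<T_0/2$ with $T-2a_0<Na_0$.

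By (5) and admissibility, stability of order $0$ persists under perturbations of the profiles that are small in total variation. We may therefore assume that $\lambda_j=\mu_j+f_j\,dt$ on $[0,T]$. Here the $f_j$ are polynomials and the $\mu_j$ are carried by a finite set $\{t_1,\dots,t_d\}$. Put

$$F_p=\Big\{\sum_in_it_i:\ n_i\in\mathbb Z,\ |n_i|\le p\Big\}.$$

Since $\#F_p\le(2p+1)^d$, we have $\liminf_p\#F_{p+1}/\#F_p=1$. Fix $p$ such that

$$(T-2a_0)\,\#F_{p+1}<Na_0\,\#F_p.\tag{17}$$

For $x\in\mathbb R$, take $N$ measures carried by $(x+F_p)\cap(-a_0,a_0)$. Add to each its reflection, and call the results $Q_j^0$. The measure $\sum_j\mu_j*Q_j^0$ is carried by $(x+F_{p+1})\cup(-x+F_{p+1})$. Requiring it to vanish on $(a_0,T-a_0)$ is a finite homogeneous linear system.

The number of unknowns, integrated over $x\in\mathbb R$, equals $2Na_0\,\#F_p$. The number of equations has integral at most $2(T-2a_0)\,\#F_{p+1}$. By (17), there are more unknowns than equations for $x$ in a set of positive measure. Choose such an $x$ with $2x\notin F_{2p}$. Then $x+F_p$ is disjoint from its reflection, so we obtain a solution $Q^0\ne0$.

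Finally, put

$$Q_j=Q_j^0*(\delta_\tau-2\delta_0+\delta_{-\tau})^{*m},$$

where $m\geq1$, $2m>\max_j\deg f_j$ and $0<m\tau<a-a_0$. These measures are even, finitely supported in $(-a,a)$, and not all zero. They annihilate the polynomials $f_j$. Hence $\sum_j\lambda_j*Q_j=0$ on $(a,T-a)$, and Proposition 5 gives a contradiction. ∎

## IV. OBSERVER DESIGN

Let (2) run for all $t\ge0$ with $T$-periodic profiles, and fix $a>T_0/2$. For $q=(q_j)\in H^N$ and $t\ge a$, put

$$\Phi(t)q=\sum_j(\lambda_j*Q_{q_j})(t).$$

Proposition 1 reads $z(t)=\Phi(t)q$. With any gain $\gamma>0$, we take

$$\frac{d\hat q}{dt}(t)=\gamma\,\Phi(t-a)^*\big[z(t-a)-\Phi(t-a)\hat q(t)\big],\qquad\hat q(2a)=0.\tag{18}$$

To estimate the state, consider the solutions on $(t-2a,t)$ with sources $\hat q(t)$. Select the one whose output is closest to $y$ in $L^2(t-2a,t)$, and let $\hat U(t)$ be its state at time $t$. Both steps use only the record on $(t-2a,t)$, so older data can be discarded.

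### A. Well-posedness

The family $\Phi(t):H^N\to Z$ is strongly continuous and $T$-periodic, hence bounded by a constant $\Lambda$. The family $\Phi^*\Phi$ is bounded and weakly continuous, hence strongly measurable. Picard iteration gives a unique global solution of (18). Since $2a>T_0$, observability shows that the least-squares problem defining $\hat U(t)$ has a unique solution.

### B. Asymptotic analysis

Write $U(t)=(u(t),\dot u(t))$, taken right-continuous. The following result implies Claim 3.

**Theorem 4.** *Let the $T$-periodic profiles satisfy $\mathrm{PE}_s(a,T)$ with $a>T_0/2$. For every initial state of finite energy and every $q\in H^N$,*

$$|\hat q(t)-q|_0+|\hat U(t)-U(t)|_0\to0\qquad(t\to\infty).$$

*If $s=0$, the left side is at most $Ke^{-\alpha t}|q|_0$, where $K,\alpha>0$ do not depend on the unknowns.*

*Proof.* The error $\tilde q(t)=\hat q(t+a)-q$ solves $\dot{\tilde q}=-\gamma\Phi^*\Phi\tilde q$ for $t\ge a$. Its norm is nonincreasing. For any solution of this equation, put

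$$x=\tilde q(a),\qquad\mathcal Mx=\tilde q(a+T),\qquad D(x)=\|\Phi\tilde q\|_{L^2(a,a+T)}.$$

The equation gives

$$|x|_0^2-|\mathcal Mx|_0^2=2\gamma D(x)^2,\qquad\sup_{[a,a+T]}|\tilde q-x|_0\le\gamma\Lambda\sqrt T\,D(x).\tag{19}$$

Hence, by (10),

$$|x|_{-s}\le K\|\Phi x\|_{L^2(a,T-a)}\le K(1+\gamma\Lambda^2T)D(x).\tag{20}$$

If $s=0$, (19) and (20) give $\|\mathcal M\|<1$, and the decay is exponential.

For general $s$, summing (19) shows that $D(\mathcal M^kx)\to0$. Therefore $\mathcal M^k(I-\mathcal M)x\to0$. By (19) and (20), $\mathcal M$ has no nonzero fixed vector. A contraction has the same fixed vectors as its adjoint, so $I-\mathcal M$ has dense range. Thus $\mathcal M^k\to0$ strongly, and $\tilde q(t)\to0$.

The difference between the fitted and true solutions on $(t-2a,t)$ has sources $\hat q(t)-q$. Its output is no larger than that of the solution with these sources starting from rest at $t-2a$. It is therefore at most $K|\hat q(t)-q|_0$. Observability and Duhamel's formula give $|\hat U(t)-U(t)|_0\le K|\hat q(t)-q|_0$. ∎

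## V. SAMPLED PROFILES

For signals produced by a clock, (4) can be checked by linear algebra. Let $T=M\tau$ and

$$\lambda_j=\sum_{i=1}^{M-1}c_{j,i}\,\delta_{i\tau},\qquad c_{j,i}\in\mathbb R.\tag{21}$$

For an integer $1\le m<M/2$, form the two matrices

$$\mathsf H_m^\pm=\big(c_{j,l-p}\pm c_{j,l+1+p}\big).$$

Their rows are indexed by $m\le l<M-m$, and their columns by the pairs $(j,p)$ with $0\le p<m$. Let $(R_m)$ be the condition that both have rank $Nm$.

**Proposition 6.** *Consider any system (2) with the profiles (21).*

*(i) If $(R_m)$ holds with $2m\tau>T_0$, the system is stable of order $0$. Piecewise constant profiles with jumps $c_{j,i}$ at the times $i\tau$ then give stability of order $1$.*

*(ii) Stability of order $0$ implies $(R_m)$ whenever $2m\tau<T_0$.*

*(iii) If $M\ge(N+2)m$, then $(R_m)$ holds for almost every choice of the $c_{j,i}$.*

*Proof.* Let $a=m\tau$. Even functions $Q_j$ on $(-a,a)$ are freely parametrized by

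$$x_{j,p}(\sigma)=Q_j(p\tau+\sigma),\qquad -m\le p<m,\quad0<\sigma<\tau/2.$$

For $m\le l<M-m$, we have

$$e(l\tau+\sigma)\pm e(l\tau+\tau-\sigma)=\sum_j\sum_{p=0}^{m-1}(c_{j,l-p}\pm c_{j,l+1+p})(x_{j,p}\pm x_{j,-1-p})(\sigma).$$

Hence $(R_m)$ is equivalent to $\mathrm{PE}_0(a,T)$, and Theorem 1 gives the first part of (i).

For piecewise constant profiles, let $T_0/2<a'<a$. Take $\kappa$ as in (7), of order $1$ and supported in $[a'-a,a-a']$. Given even $Q_j\in C_c^\infty(-a',a')$, let $e$ be formed with the piecewise constant profiles. Applying $\mathrm{PE}_0(a,T)$ for (21) to $\kappa*Q$ gives

$$\|Q\|_{H^{-1}}\le K\|\kappa'*e\|_{L^2(a,T-a)}\le K\|e\|_{L^2(a',T-a')}.$$

This is $\mathrm{PE}_1(a',T)$, and Theorem 1 applies again.

If $(R_m)$ fails, a kernel vector placed at a single value of $\sigma$ gives measures as in Proposition 5. This proves (ii).

For (iii), the impulses of Proposition 4 satisfy $(R_m)$. Each matrix therefore has a maximal minor which is a nonzero polynomial in the $c_{j,i}$. ∎

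Thus almost every signal (21) works once $T\ge(N+2)(T_0/2+\tau)$. Random amplitudes reach the threshold of Theorem 3 to within $N+2$ clock periods.

One can even choose the profiles without knowing the system. Consider the Banach space of $N$-tuples of finite real measures carried by the positive dyadic rationals. For each dyadic $a>0$, the condition $\mathrm{PE}_0(a,(N+2)a)$ defines an open subset, which is dense by Proposition 6(iii). By Baire's theorem, a generic tuple satisfies all these conditions. By Theorem 1, this single tuple makes every system (2) stable of order $0$ in every time $T>(1+N/2)T_0$.
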